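\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Ind}{\operatorname{Ind}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\wh}{\widehat}

\title{On the Sign Pattern of the Dual Drazin Inverse of a Dual-number-Weighted Digraph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when the signs of the arc weights of a digraph, without their magnitudes, guarantee that the dual Drazin inverse of its adjacency matrix exists and determine the signs of both of its parts. We first characterize all sign patterns that have a signed group inverse. We then prove that, if $P$ has generic index at most one, the dual sign pattern $P+\varepsilon P_0$ has a signed dual Drazin inverse exactly when the ordinary sign pattern $\left(\begin{smallmatrix}P&P_0\\O&P\end{smallmatrix}\right)$ has a signed group inverse. Both properties can be tested in polynomial time, and the index hypothesis holds for every digraph whose arcs occur in opposite pairs. For generic index two, we show that the dual problem is already complete for the universal theory of the reals. The results are applied to $D$-linked stars digraphs and Dutch windmill digraphs.
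\end{abstract}

\section{Introduction}

A real dual matrix $\wh A=A+\varepsilon A_0$, with $\varepsilon^2=0$, records a matrix together with a first-order perturbation. When it is the adjacency matrix of a weighted digraph, the two parts of its dual Drazin inverse describe the Drazin inverse of the network and its sensitivity to the weights. The dual Drazin inverse need not exist, and Zhong and Zhang \cite{ZZ} gave an algebraic existence criterion.

A recurring aim in this subject is to read generalized inverses from the graph. Group inverses and Drazin indices have been obtained for several families of digraphs \cite{COD,MMAP,MNS}. Zhao, Zhang, Li and Hall \cite{ZZLH} computed dual Drazin inverses for double star, $D$-linked stars and Dutch windmill digraphs, with sensitivity analysis as a motivation. They assume existence, and mostly also algebraic relations among the weights. This leaves the question of when the signed digraph by itself settles existence and the direction of every response.

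For ordinary inverses the corresponding question leads to the strongly sign-nonsingular matrices \cite{BS}. For the Moore--Penrose inverse it was studied by Shader \cite{Sh} and answered by Shao and Shan \cite{SS}. For group and Drazin inverses the results known to us concern special classes. Catral, Olesky and van den Driessche \cite{COD} treated certain bipartite digraphs. Zhou, Bu and Wei \cite{ZBW} treated a class of anti-triangular matrices and the sign symmetric bipartite matrices. Bu, Wang, Zhou and Sun \cite{BWZS} found necessary conditions for some block triangular matrices. We know of no general characterization of signed group inverses, and of no earlier result for dual sign patterns.

We prove three results.
\begin{enumerate}
\item The sign patterns with a signed group inverse are characterized by explicit conditions on one auxiliary matrix (Theorem~\ref{group}). The same conditions characterize signed Drazin inverses among patterns of generic index at most one.
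\item If $P$ has generic index at most one, the dual problem for $P+\varepsilon P_0$ is equivalent to the first problem for a pattern of twice the order (Theorem~\ref{dual}). In particular, signed group inverses and signed dual group inverses can be recognized in polynomial time for all patterns (Corollary~\ref{poly}).
\item For generic index two, recognizing a signed dual Drazin inverse is $\forall\mathbb R$-complete (Theorem~\ref{hard}). So the second result has no polynomial-time counterpart at the next index unless $\mathrm P=\mathrm{NP}$.
\end{enumerate}
We do not characterize the ordinary patterns of generic index at least two that have a signed Drazin inverse; see Remark~\ref{open}.

Three ideas are borrowed. Scaling a pencil by a minimum cover is the basic step of combinatorial relaxation \cite{Mu}. Exchanging paths between two matchings is the method of graphical condensation \cite{Kuo}. Rewriting a rank condition on a sign pattern as a vanishing product follows \cite{AHKLR}.

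Section 2 contains the definitions and a lemma on three paths in a sign-nonsingular matrix, which is the main tool for dual patterns. Section 3 proves the three results. Section 4 applies them to the graph classes of \cite{ZZLH}.

\section{Preliminaries and key lemmas}

All matrices are real. For a sign pattern $P$, with entries in $\{+,-,0\}$, let $\Q(P)$ be the set of matrices with that sign pattern. A \emph{dual sign pattern} is an expression $\wh P=P+\varepsilon P_0$, where $P$ and $P_0$ are square patterns of the same order $n$. We put
\[
\Q(\wh P)=\{A+\varepsilon A_0: A\in\Q(P),\ A_0\in\Q(P_0)\}.
\]

We write $A^D$ for the Drazin inverse, $\Ind(A)$ for the index, and $A^\pi=I-AA^D$. If $\Ind(A)\le1$, then $A^D$ is the group inverse $A^\#$. As in \cite{ZZLH,ZZ}, a \emph{dual Drazin inverse} of $\wh A$ is a dual matrix $\wh X$ with
\[
\wh A^{k+1}\wh X=\wh A^k,\qquad \wh X\wh A\wh X=\wh X,\qquad \wh A\wh X=\wh X\wh A,\qquad\text{where }k=\Ind(A).
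\]
The map $\Phi(\wh A)=\left(\begin{smallmatrix}A&A_0\\O&A\end{smallmatrix}\right)$ is an injective algebra homomorphism, and a Drazin inverse is a polynomial in its matrix. Hence $\wh A^D$ exists exactly when $\Ind\Phi(\wh A)=\Ind(A)$, and then $\Phi(\wh A^D)=\Phi(\wh A)^D$.

\begin{definition}
The pattern $P$ has a \emph{signed Drazin inverse} if $\sgn A^D$ is the same for all $A\in\Q(P)$. The pattern $\wh P$ has a \emph{signed dual Drazin inverse} if every $\wh A\in\Q(\wh P)$ has a dual Drazin inverse, and the sign patterns of its two parts do not depend on $\wh A$. If moreover $\Ind(A)\le1$ for all $A\in\Q(P)$, we speak of a \emph{signed group inverse} and a \emph{signed dual group inverse}.
\end{definition}

A \emph{composite cycle} of $P$ is a set of vertex-disjoint directed cycles in its digraph, loops included. Its length is the number of vertices covered, and its sign is that of the corresponding term of a principal minor. Let $\rho(P)$ be the greatest length of a composite cycle. Let $\tau(P)$ be the term rank, that is, the largest number of nonzero entries in distinct rows and columns.

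The \emph{generic index} of $P$ is the index of a generic matrix in $\Q(P)$. Such a matrix has rank $\tau(P)$ and has $\rho(P)$ nonzero eigenvalues. So the generic index is at most one exactly when $\tau(P)=\rho(P)$.

Near $z=0$ we have the standard expansion
\[
(A-zI)^{-1}=\sum_{m\ge0}(A^D)^{m+1}z^m-\sum_{m=1}^{\Ind(A)}A^{m-1}A^\pi z^{-m}.
\]
Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ be positive, and put
\[
G(z)=(A-z\Lambda)^{-1}.
\]
The constant term of $G$ is $(\Lambda^{-1}A)^D\Lambda^{-1}$, and $\Lambda^{-1}\Q(P)=\Q(P)$. So $P$ has a signed Drazin inverse exactly when this constant term has a sign pattern independent of $A$ and $\Lambda$. The same applies to $\wh P$, for which the infinitesimal part is the constant term of $-GA_0G$.

\begin{lemma}\label{cycles}
If $P$ has a signed Drazin inverse, then all its composite cycles of length $\rho=\rho(P)$ have the same sign.
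\end{lemma}

\begin{proof}
Let $c(A)$ be the sum of the principal minors of order $\rho$. On $\Q(P)$ we have $\det(A-zI)=(-z)^{n-\rho}(c(A)+O(z))$. Logarithmic differentiation gives, for each arc $(i,j)$,
\[
(A^D)_{ji}=\frac1{c(A)}\frac{\partial c}{\partial a_{ij}}\qquad\text{whenever }c(A)\ne0 .
\]
If $c$ has terms of both signs, it takes both signs on $\Q(P)$. Join two generic points at which it has opposite signs by changing one entry at a time. At some step, changing $a_{ij}$ reverses the sign of $c$. Since $c$ is affine in $a_{ij}$, its partial derivative is nonzero and unchanged in this step. Thus $(A^D)_{ji}$ changes sign.
\end{proof}

A square pattern is \emph{sign-nonsingular} (SNS) if its determinant has a nonzero term and all its nonzero terms have the same sign. Let $M$ range over the matrices with a given SNS pattern. Let $\Gamma$ be its bipartite graph, with one vertex for each row and one for each column. We write $X(a,b)$ for the entry of $X=M^{-1}$ indexed by a column vertex $a$ and a row vertex $b$.

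The terms of the cofactor defining $X(a,b)$ correspond to the perfect matchings of $\Gamma-a-b$. We call $X(a,b)$ \emph{null} if there are no terms, \emph{definite} if there are terms and all have one sign, and \emph{ambiguous} otherwise. An ambiguous entry takes both signs.

Given a perfect matching $F$ of $\Gamma$, form a weighted digraph $\Gamma_F$ as follows. An edge of $F$ with entry $m$ is directed from its column to its row and has weight $1/m$. Any other edge with entry $m$ is directed from its row to its column and has weight $-m$. The weight $w$ of a path or cycle is the product of its arc weights. The following facts are classical \cite{BS,MODW}.

\begin{lemma}\label{paths}
Every directed cycle of $\Gamma_F$ has negative weight. The perfect matchings of $\Gamma-a-b$ are the symmetric differences of $F$ with disjoint unions of a directed path from $a$ to $b$ and directed cycles. Moreover,
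\[
X(a,b)=\sum_{\Pi:\,a\to b}w(\Pi)\,\frac{\Delta_\Pi}{\Delta}.
\]
Here $\Delta$ is the sum of $\prod_Z(-w(Z))$ over all sets of disjoint cycles $Z$, including the empty set, and $\Delta_\Pi$ is the same sum restricted to cycles missing $\Pi$. In particular, $X(a,b)$ is ambiguous exactly when two paths from $a$ to $b$ have opposite signs.
\end{lemma}

A function is \emph{one-signed} if it does not take both a positive and a negative value. A \emph{subpattern} is obtained by replacing some entries with zero while keeping a perfect matching. By continuity, weak inequalities between polynomials in the entries of $X$ persist on subpatterns.

The next lemma shows that one product of three entries can dominate a product of the opposite sign only through one particular configuration.

\begin{lemma}\label{three}
Let $a_1,a_2,a_3$ be column vertices and $b_1,b_2,b_3$ row vertices, not necessarily distinct, and put $x_{kl}=X(a_k,b_l)$. Suppose that all factors of
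\[
T=x_{11}x_{22}x_{33},\qquad T'=x_{12}x_{23}x_{31}
\]
are definite, that $TT'<0$, and that $|T|\le|T'|$ for all $M$. Then there is a subpattern on which $TT'\neq0$ and the following hold.
\begin{enumerate}
\item[\rm(a)] For all $k\ne l$, the function $x_{kk}x_{ll}+x_{kl}x_{lk}$ takes both signs.
\item[\rm(b)] There are an edge joining a column vertex $c$ to a row vertex $d$, and nowhere zero functions $u,v$ of constant sign, such that $X(c,b_k)=u\,x_{2k}$ and $X(a_k,d)=v\,x_{k3}$ for $k=1,2,3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Attach a new pendant path of length two at each of the six vertices, and replace the vertex by the end of that path. The pattern remains SNS, and $x_{kl}$ is multiplied by a factor depending on $k$ and a factor depending on $l$. The edge found below lies on a cycle, hence in the original graph. So we may assume that the six vertices are distinct and have degree one.

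\emph{Step 1: a minimal subgraph.} Choose perfect matchings $J_k$ of $\Gamma-a_k-b_k$, for $k=1,2,3$, whose union $H$ has as few edges as possible. We claim that $J_k$ is the only perfect matching of $H-a_k-b_k$.

Suppose, say, that $Z$ is a $J_1$-alternating cycle in $H$. Every $J_1$-edge of $Z$ lies in $J_2\cup J_3$, since otherwise switching $J_1$ along $Z$ would make $H$ smaller. So $Z\subseteq J_2\cup J_3$, and $Z$ alternates between $J_2$ and $J_3$. Say its $J_1$-edges lie in $J_2$. Its other edges then belong only to $J_3$, and switching $J_3$ along $Z$ makes $H$ smaller. This proves the claim.

\emph{Step 2: exchanges.} Let $J$ and $J'$ be perfect matchings of $\Gamma-a-b$ and $\Gamma-a'-b'$, where the four vertices are distinct. Their union consists of common edges, cycles and two paths. There are two possibilities.

If the paths join $a$ to $b$ and $a'$ to $b'$, call the pair \emph{parallel}. Taking $J'$ on the first path and $J$ elsewhere gives a perfect matching $F$. The two paths are disjoint directed paths of $\Gamma_F$.

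If the paths join $a$ to $a'$ and $b$ to $b'$, call the pair \emph{crossing}. Exchanging $J$ and $J'$ along the first path gives perfect matchings of $\Gamma-a'-b$ and $\Gamma-a-b'$. The product of the two cofactor terms is unchanged, including its sign. Indeed, the product of the signs of two permutations depends only on the number of cycles in their union. Both $\{ab,a'b'\}$ and $\{a'b,ab'\}$ close the two paths into a single cycle.

\emph{Step 3: the shape of $H$.} In each case below we find a perfect matching $F\subseteq H$. By Step 1 and Lemma~\ref{paths}, $H_F$ then has exactly one path $\Pi_k$ from $a_k$ to $b_k$, and $\Pi_k$ meets every directed cycle. Also $H=F\cup\Pi_1\cup\Pi_2\cup\Pi_3$. We will write $H$ as the union of $F$, two disjoint paths $K,L$, and a third path $W$. A \emph{visit} is a maximal subpath of $W$ contained in $K$ or in $L$.

\emph{Case 1: $J_1,J_2$ are parallel.} Take $K=\Pi_1$, $L=\Pi_2$ and $W=\Pi_3$. Successive visits to $K$ occur in reverse order along $K$, since otherwise there would be a second path from $a_1$ to $b_1$. The same holds for $L$. Two visits to $K$ with no visit to $L$ between them would close a cycle missing $L$, and vice versa. So the visits alternate.

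Suppose there are five consecutive visits $K_1,L_1,K_2,L_2,K_3$. Follow $L$ to $L_2$, then $W$ to $K_3$, then $K$ to $K_1$, then $W$ to $L_1$, and then $L$ to its end. This is a second path from $a_2$ to $b_2$, which is impossible. By symmetry, there are at most four visits.

\emph{Case 2: $J_1,J_2$ are crossing.} The exchange gives perfect matchings $J_{12}$ of $\Gamma-a_1-b_2$ and $J_{21}$ of $\Gamma-a_2-b_1$. If $J_{21},J_3$ were crossing, a second exchange would show that $T$ and $T'$ have a common term, contrary to $TT'<0$. So they are parallel. We obtain $F$ and disjoint paths $K$ from $a_2$ to $b_1$ and $L=\Pi_3$. By Step 1, $J_{21}\cup J_3$ has no cycles, so $J_{21}=F\triangle K$.

By uniqueness, $\Pi_1$ follows $K$ from its first vertex on $K$, and $\Pi_2$ follows $K$ up to its last vertex on $K$. Let $W^-$ and $W^+$ be the remaining parts of $\Pi_1$ and $\Pi_2$. As multisets, $J_1+J_2=J_{12}+J_{21}$. Therefore $\Pi_1+\Pi_2-K=F\triangle J_{12}$, which is a disjoint union of a path and cycles. It follows that $W^-$, the part of $K$ common to $\Pi_1$ and $\Pi_2$, and $W^+$ form a single path $W$. This path visits $K$ once.

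As before, the visits of $W$ to $L$ occur in reverse order along $L$. Two successive such visits in $W^-$ would close a cycle missing $\Pi_2$. Two in $W^+$ would close a cycle missing $\Pi_1$. So the visits alternate, and there are at most three.

\emph{Step 4: evaluation.} Restrict $M$ to $H$. Then $T\ne0$, and hence $T'\neq0$.

If there are at most two visits, $H$ is a forest. If there are three, $K\cup L\cup W$ is one directed cycle with three pendant paths entering it and three leaving it. In both situations every non-null $x_{kl}$ equals the weight of one path divided by $\Delta$. So $T/T'$ is a product of integer powers of independent arc weights. Since it is bounded, all exponents vanish. Then $T=T'$, a contradiction.

Hence we are in Case 1 with four visits. Suppose their order is $K_1,L_1,K_2,L_2$, so that the three paths are
\begin{align*}
K&:\ a_1\to K_2\to K_1\to b_1,\\
L&:\ a_2\to L_2\to L_1\to b_2,\\
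W&:\ a_3\to K_1\to L_1\to K_2\to L_2\to b_3 .
\end{align*}
There are two cycles, one through $K_1,L_1,K_2$ and one through $L_1,K_2,L_2$. Let their weights be $-p$ and $-q$, where $p,q>0$ vary independently. The entry $x_{12}$ has two paths. The entry $x_{23}$ has one path, which misses the first cycle, and $x_{31}$ has one path, which misses the second. Each of the other six entries has one path, which meets both cycles.

If the visits instead began with $L$, the three exceptional entries would be $x_{21},x_{13},x_{32}$, and the previous contradiction would apply. So the order is as displayed. Lemma~\ref{paths} now gives
\[
\frac{x_{12}x_{21}}{x_{11}x_{22}}=-(p+q),\qquad
\frac{x_{23}x_{32}}{x_{22}x_{33}}=-\frac{1+p}{q},\qquad
\frac{x_{13}x_{31}}{x_{11}x_{33}}=-\frac{1+q}{p}.
\]
Each ratio takes values on both sides of $-1$, which proves (a).

Let $c\to d$ be the first arc of $L_2$. It is an edge of $F$. Every path from $a_2$ to some $b_k$ follows $L$ up to $c$. Every path from some $a_k$ to $b_3$ follows $W$ from $d$ onward. Removing these parts does not change the set of cycles met, so Lemma~\ref{paths} gives (b).
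\end{proof}

\begin{remark}
The configuration in the last step does occur. There $T'/T=-(p+q)(1+p)(1+q)/(pq)$. So $T+T'$ has constant sign although its summands have opposite signs.
\end{remark}

\section{Main results}

Suppose that $\tau(P)=\rho(P)$. By K\"onig's theorem there is a \emph{minimum cover}: a set $R$ of rows and a set $C$ of columns that together contain all nonzero entries, with $|R|+|C|=\tau(P)$. Call a row \emph{upper} if it lies in $R$, and \emph{lower} otherwise. Call a column \emph{lower} if it lies in $C$, and \emph{upper} otherwise.

Let $\ell(i,j)\in\{0,1,2\}$ be the number of lines of the cover through the position $(i,j)$. Thus $\ell(i,j)=1$ means that row $i$ and column $j$ have the same level. For $A\in\Q(P)$ and positive diagonal $\Lambda$, define
\[
M_{ij}=\begin{cases}a_{ij},&\ell(i,j)=1,\\-\lambda_i,&i=j,\ \ell(i,i)=0,\\0,&\text{otherwise,}\end{cases}
\qquad
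N_{ij}=\begin{cases}a_{ij},&\ell(i,j)=2,\\-\lambda_i,&i=j,\ \ell(i,i)=1,\\0,&\text{otherwise.}\end{cases}
\]
The sign patterns of $M$ and $N$ depend only on $P$ and the cover, and their nonzero entries vary independently. We will often use the following two observations.
\begin{itemize}
\item $M$ has no nonzero entry in an upper row and a lower column. Its nonzero entries in a lower row and an upper column lie on the diagonal.
\item $N$ has no nonzero entry in a lower row and an upper column.
\end{itemize}

Divide the lower rows of $A-z\Lambda$ by $z$, and multiply the lower columns by $z$. This multiplies the entry $(i,j)$ by $z^{\ell(i,j)-1}$, and the result is $M+zN+O(z^2)$. Taking determinants shows that $\det M$ is the coefficient of $z^{n-\rho(P)}$ in $\det(A-z\Lambda)$. Hence $M$ is SNS exactly when all composite cycles of length $\rho(P)$ have the same sign.

When $M$ is nonsingular, put $X=M^{-1}$ and $Y=-XNX$. Undoing the scaling gives
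\begin{equation}\label{laurent}
G(a,b)=z^{e}\bigl(X(a,b)+zY(a,b)+O(z^2)\bigr),\qquad
e=\begin{cases}-1,&a\text{ upper, }b\text{ lower},\\0,&a,b\text{ of the same level},\\1,&a\text{ lower, }b\text{ upper}.\end{cases}
\end{equation}
With $\Lambda=I$, this shows that $\Ind(A)\le1$ and that
\begin{equation}\label{formula}
A^\#(a,b)=\begin{cases}Y(a,b),&a\text{ upper, }b\text{ lower},\\X(a,b),&a,b\text{ of the same level},\\0,&a\text{ lower, }b\text{ upper}.\end{cases}
\end{equation}

\begin{theorem}\label{group}
If $\tau(P)>\rho(P)$, then $P$ has no signed group inverse. If $\tau(P)=\rho(P)$, then for any minimum cover the following are equivalent.
\begin{enumerate}
\item[\rm(a)] $P$ has a signed Drazin inverse.
\item[\rm(b)] $P$ has a signed group inverse.
\item[\rm(c)] The following three conditions hold.
\begin{enumerate}
\item[\rm(i)] $M$ is SNS.
\item[\rm(ii)] If $a$ and $b$ have the same level, then $X(a,b)$ is not ambiguous.
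\item[\rm(iii)] Let $a$ be upper and $b$ lower, and consider the products $X(a,r)N_{rh}X(h,b)$ that are not identically zero. In each of them $X(a,r)$ and $X(h,b)$ are definite, and all of them have the same sign.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
If $\tau(P)>\rho(P)$, a generic matrix has index at least two. Assume $\tau(P)=\rho(P)$. Then (c) implies (b) by \eqref{formula}, and (b) implies (a).

Assume (a). Lemma~\ref{cycles} gives (i), and \eqref{laurent} gives (ii). Let $a$ be upper and $b$ lower. The constant term
\[
Y(a,b)=-\sum_{r,h}X(a,r)N_{rh}X(h,b)
\]
has constant sign, and the entries of $N$ are independent of each other and of $M$. So each product is one-signed, and no two products take opposite signs.

Consider a product that is not identically zero. Since $N_{rh}\ne0$, either $r$ is upper or $h$ is lower. Thus one of $X(a,r)$ and $X(h,b)$ has both indices at the same level, and is definite by (ii). The other is then one-signed and non-null, hence definite. This proves (iii).
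\end{proof}

By Lemma~\ref{paths}, these are conditions on the signs of cycles and paths in one digraph $\Gamma_F$, where $F$ corresponds to a longest composite cycle of $P$. When $\tau(P)=n$, we may take all rows as the cover. Then $M=A$, and we recover strong sign-nonsingularity.

We turn to dual patterns. The two diagonal blocks of $\Phi(\wh A)$ are equal, whereas those of a matrix with the sign pattern $\Phi(\wh P)$ are independent. The next theorem shows that this makes no difference.

\begin{theorem}\label{dual}
Let $\wh P=P+\varepsilon P_0$, where $\tau(P)=\rho(P)$ and $P_0$ is arbitrary. The following are equivalent.
\begin{enumerate}
\item[\rm(a)] $\wh P$ has a signed dual Drazin inverse.
\item[\rm(b)] $\wh P$ has a signed dual group inverse.
\item[\rm(c)] The sign pattern $\begin{pmatrix}P&P_0\\O&P\end{pmatrix}$ has a signed group inverse.
\end{enumerate}
\end{theorem}

\begin{proof}
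Under (c), every $\Phi(\wh A)$ has index at most one, and it is nonsingular exactly when $A$ is. This gives (b), and (b) implies (a). Assume (a). Then $P$ has a signed Drazin inverse, so conditions (i)--(iii) of Theorem~\ref{group} hold for every minimum cover.

\emph{Step 1: reduction to one entry of $P_0$.} Let $G'$ be defined like $G$, from a second independent pair $A',\Lambda'$. We must show that $GA_0G'$ has no double pole, and that the signs of its constant term are fixed. By (a), this is true when $G'=G$.

The expression is linear in $A_0$, and the entries of $A_0$ vary independently. So, for each position $(s,t)$ in the support of $P_0$, we know that
\begin{equation}\label{hyp}
\text{$G(a,s)G(t,b)$ has no double pole, and its constant term is one-signed,}
\end{equation}
for all $a,b$. Moreover, the contributions of different positions to an entry of the constant term of $GA_0G$ never have opposite signs. It therefore suffices to prove, for each such $(s,t)$, that $G(a,s)G'(t,b)$ has no double pole and that the sign of its constant term is fixed. That sign is then the one found by taking $G'=G$.

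By \eqref{hyp}, $A^\pi e_se_t^TA^\pi=O$ on $\Q(P)$. The entries of $A^\pi$ are rational functions there, so either column $s$ or row $t$ of $A^\pi$ vanishes identically. After transposing if necessary, assume that row $t$ does. Then $G'(t,b)$ has no pole, which excludes double poles. If no $G(a,s)$ has a pole either, the constant term is a product of two functions of fixed sign, and we are done. So assume that some $G(a,s)$ has a pole.

The range of $A^\pi$ is the null space of $A$, so every null vector of $A$ vanishes at $t$. Deleting column $t$ therefore lowers the generic rank, and hence the term rank. It follows that some minimum cover contains column $t$. Fix this cover. Then $t$ is lower. By \eqref{laurent}, $s$ is also lower, and $X(a,s)$ is non-null for some upper $a$.

By \eqref{laurent}, the constant term of $G(a,s)G'(t,b)$ is zero if $a$ is lower and $b$ is upper. It is $X(a,s)X'(t,b)$ if $a$ and $b$ have the same level. If $a$ is upper and $b$ is lower, it is
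\begin{equation}\label{untied}
-\sum_{r,h}\Bigl[X(a,s)\,X'(t,r)N'_{rh}X'(h,b)+X(a,r)N_{rh}X(h,s)\,X'(t,b)\Bigr].
\end{equation}
Put $G'=G$ and use the independence of the entries of $N$. Then \eqref{hyp} gives two facts.
\begin{enumerate}
\item[(H1)] $X(a,s)X(t,b)$ is one-signed for all upper $a,b$.
\item[(H2)] If $N_{rh}\neq0$, $a$ is upper and $b$ is lower, then
\[
\Psi_{rh}(a,b)=X(a,s)X(t,r)X(h,b)+X(a,r)X(h,s)X(t,b)
\]
is one-signed. For fixed $a,b$, no two of the functions $N_{rh}\Psi_{rh}(a,b)$ take opposite signs.
\end{enumerate}
We will show that none of the entries of $X$ in (H1) and (H2) is ambiguous, and that the two summands of $\Psi_{rh}(a,b)$ never have opposite signs. Then all nonzero products in \eqref{untied} have one fixed sign. The other constant terms also have fixed signs, by (ii) when $a$ and $b$ are lower. This will prove (c).

\emph{Step 2: $X(a,s)$ is not ambiguous for upper $a$.} Fix a perfect matching $F$ of $M$. Let $r$ be the row matched with $t$; it is lower. Let $h$ be the column with the same index as $r$, and let $b$ be the row matched with $h$. Let $\Pi$ be any path from $a$ to $s$ in $\Gamma_F$. We show that the sign of $w(\Pi)$ does not depend on $\Pi$.

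Suppose $h$ is lower. Then $N_{rh}\ne0$ and $b$ is lower. On the subpattern $F\cup\Pi$, the first summand of $\Psi_{rh}(a,b)$ is $w(\Pi)/(M_{rt}M_{bh})$. The second summand vanishes unless $t$ and $h$ lie on $\Pi$, with $t$ not later than $h$. In that case it equals the first. So (H2) determines the sign of $w(\Pi)$.

Suppose $h$ is upper. Then $r\to h$ is an arc of $\Gamma_F$, and $b$ is upper. Consider the subpattern $F\cup\Pi\cup\{rh\}$. Unless $r\to h$ is a shortcut of $\Pi$, it has just one path from $a$ to $s$ and just one from $t$ to $b$. If it is a shortcut, each of these pairs is joined by two paths, one using the shortcut and one using the bypassed segment. The same is true of the pair $a,b$. These two vertices are upper, so by (ii) the shortcut and the segment have the same sign. In either situation $X(a,s)X(t,b)$ has the sign of $w(\Pi)\,w(t\to r\to h\to b)$. So (H1) determines the sign of $w(\Pi)$.

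\emph{Step 3: the other entries are not ambiguous.} By Step 2, $X(a,s)$ is definite for some upper $a$. So (H1) shows that $X(t,b)$ is not ambiguous for upper $b$. Together with (ii), this covers all entries $X(t,\cdot)$ and $X(\cdot,s)$.

Let $N_{rh}\neq0$, and let $b$ be lower. If $h$ is lower, $X(h,b)$ is not ambiguous by (ii). If $h$ is upper, then $r$ is upper, and so is the column $a$ matched with $r$. Since $X(a,r)$ is non-null, (iii) shows that $X(h,b)$ is not ambiguous. Symmetrically, $X(a,r)$ is not ambiguous for any upper $a$.

\emph{Step 4: the two summands agree in sign.} Suppose that the summands of $\Psi(a,b)=\Psi_{rh}(a,b)$ are nonzero and have opposite signs. By (H2), one of them is at most the other in absolute value for all $M$. We apply Lemma~\ref{three}.

Suppose the first summand is the smaller. Take $(a_1,a_2,a_3)=(a,t,h)$ and $(b_1,b_2,b_3)=(s,r,b)$. On the subpattern given by the lemma,
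\[
\Psi(a,s)=x_{31}(x_{11}x_{22}+x_{12}x_{21})
\]
takes both signs. Since $s$ is lower, this contradicts (H2).

Suppose the second summand is the smaller. Take $(a_1,a_2,a_3)=(h,t,a)$ and $(b_1,b_2,b_3)=(s,b,r)$. With $c,d,u,v$ as in the lemma, we have on its subpattern
\[
\Psi(c,b)=u\,x_{23}(x_{11}x_{22}+x_{12}x_{21}),\qquad
\Psi(a,d)=v\,x_{23}(x_{11}x_{33}+x_{13}x_{31}).
\]
Both functions take both signs. Since $cd$ is an edge of $\Gamma$, either $c$ is upper or $d$ is lower. So one of the two contradicts (H2).
\end{proof}

\begin{corollary}\label{poly}
It can be decided in polynomial time whether a sign pattern has a signed group inverse, and whether a dual sign pattern has a signed dual group inverse. The same holds for signed Drazin and signed dual Drazin inverses when $P$ has generic index at most one.
\end{corollary}

\begin{proof}
Bipartite matching algorithms find $\tau(P)$, $\rho(P)$ and a minimum cover. Sign-nonsingularity can be tested in polynomial time, by the theorem of Robertson, Seymour and Thomas \cite{RST} and McCuaig \cite{Mc}. An entry of $X$ is null when the corresponding submatrix has no perfect matching, and is definite when that submatrix is SNS. In the latter case any one matching gives its sign. So Theorem~\ref{group}(c) requires at most $n^2+1$ such tests and polynomially many comparisons of signs. For dual patterns, apply this to $\Phi(\wh P)$ and use Theorem~\ref{dual}.
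\end{proof}

Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the solvability of real polynomial equations and inequalities. The class $\forall\mathbb R$ consists of their complements, and it contains coNP.

\begin{theorem}\label{hard}
Deciding whether $P+\varepsilon P_0$ has a signed dual Drazin inverse is $\forall\mathbb R$-complete. This remains true when $P$ has generic index two and $P_0$ has the same support as $P$.
\end{theorem}

\begin{proof}
The relation $\Phi(\wh X)=\Phi(\wh A)^D$ is expressed by polynomial equations of polynomial size, using extra variables for the powers of $\wh A$. The property fails exactly in the following two situations. Either some such pair satisfies $A^{k+1}X=A^k$ but not $\wh A^{k+1}\wh X=\wh A^k$ for some $k\le n$, or two such pairs have different sign patterns of $\wh X$. So the problem lies in $\forall\mathbb R$.

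For hardness we use the theorem of Mn\"ev \cite{Mn} and Shor \cite{Sho} that the following problem is $\exists\mathbb R$-complete. We are given an alternating map $\chi$ from the triples of distinct elements of $\{1,\dots,m\}$ to $\{+,-\}$. We must decide whether there are $v_1,\dots,v_m\in\mathbb R^3$ with $\sgn\det(v_i,v_j,v_k)=\chi(i,j,k)$. Set $\chi=0$ on triples with a repetition. Replacing $\chi$ by $-\chi$ if necessary, assume $\chi(1,2,3)=+$.

\emph{Step 1: a vanishing product.} Let $\mathcal U$ be the $m\times3$ pattern with rows $(\chi(i,2,3),\chi(1,i,3),\chi(1,2,i))$. Let $\mathcal S$ have the entry $\chi(i,j,k)$ in row $i$ and column $(j,k)$, where $j<k$. Let $\mathcal V$ consist of the first three rows of $\mathcal S$. Put
\[
\mathcal B=\begin{pmatrix}\mathcal U&-\mathcal S\end{pmatrix},\qquad
\mathcal E=\begin{pmatrix}\mathcal V\\I\end{pmatrix}.
\]
Some product of a matrix in $\Q(\mathcal B)$ and one in $\Q(\mathcal E)$ vanishes exactly when $UV\in\Q(\mathcal S)$ for some $U\in\Q(\mathcal U)$ and $V\in\Q(\mathcal V)$. We show that this is equivalent to the realizability of $\chi$.

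If $\chi$ is realizable, make $v_1,v_2,v_3$ the standard basis. Then take $U$ with rows $v_i$ and $V$ with columns $v_j\times v_k$.

Conversely, suppose $UV\in\Q(\mathcal S)$, and let $v_i$ be the rows of $U$. Column $(j,k)$ of $V$ is orthogonal to $v_j$ and $v_k$ and to no other $v_i$. So any three rows are independent, and this column is a nonzero multiple of $v_j\times v_k$. Hence $\chi(i,j,k)\sgn\det(v_i,v_j,v_k)$ is independent of $i$. Being symmetric in $i,j,k$, it is constant. So either the $v_i$ or their negatives realize $\chi$.

\emph{Step 2: the dual pattern.} For each column index $g$ of $\mathcal B$, take a directed triangle $g_1\to g_2\to g_3\to g_1$ with positive arcs. Let $D$ be a weighted adjacency matrix of the disjoint union of these triangles. Let $B$ have the signs of column $g$ of $\mathcal B$ in its column $g_2$, and zeros elsewhere. Let $E$ have the signs of row $g$ of $\mathcal E$ in its row $g_1$, and zeros elsewhere. Define $P$ as the pattern of
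\[
A=\begin{pmatrix}O&B&O\\O&D&E\\O&O&O\end{pmatrix}.
\]
Let $P_0$ agree with $P$ on the blocks $B$ and $E$, and with $-P$ on the block $D$. For $\wh A\in\Q(\wh P)$, put
\[
\wh X=\begin{pmatrix}O&\wh B\wh D^{-2}&O\\O&\wh D^{-1}&\wh D^{-2}\wh E\\O&O&O\end{pmatrix},\qquad \wh S=\wh B\wh D^{-1}\wh E=S+\varepsilon S_0 .
\]
Since $\wh D^{-3}$ is diagonal, $\wh B\wh D^{-3}\wh E=O$. Block multiplication now gives
\[
\wh A\wh X=\wh X\wh A,\qquad \wh X\wh A\wh X=\wh X,\qquad \wh A^3\wh X=\wh A^2 .
\]
It also shows that $\wh A-\wh A^2\wh X$ has $-\wh S$ in its upper right block and zeros elsewhere. Therefore $\Ind(A)=2$ if $S\ne O$, and $\Ind(A)=1$ otherwise. The dual Drazin inverse exists, and equals $\wh X$, unless $S=O$ and $S_0\neq O$.

Every nonzero entry of $\wh X$ has the form $1/\wh d$, $\wh b/(\wh d\,\wh d')$ or $\wh e/(\wh d\,\wh d')$. By the choice of $P_0$, both of its parts have fixed signs.

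The matrix $S$ is a product of a matrix in $\Q(\mathcal B)$, a positive diagonal matrix and a matrix in $\Q(\mathcal E)$. It is generically nonzero, so $P$ has generic index two. By Step 1, it vanishes for some $A$ exactly when $\chi$ is realizable. For any such $A$, the matrix $S_0$ is a nonzero linear function of $A_0$, so it is nonzero for some $A_0\in\Q(P_0)$. Thus $\wh P$ has a signed dual Drazin inverse exactly when $\chi$ is not realizable.
\end{proof}

\begin{remark}\label{open}
The hardness in Theorem~\ref{hard} comes from the existence requirement, so it says nothing about the case $P_0=O$. For that case, when $\tau(P)>\rho(P)$, we prove only the necessary condition of Lemma~\ref{cycles}. A criterion requiring all terms to have one sign would be false there.

Consider the directed path $1\to2\to3\to4$ with positive arcs, a loop of weight $\alpha>0$ at vertex $1$, and a loop of weight $\beta<0$ at vertex $4$. Then
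\[
(A^D)_{14}=-a_{12}a_{23}a_{34}\,\frac{\alpha^2+\alpha\beta+\beta^2}{(\alpha\beta)^3}>0,
\]
and every other entry of $A^D$ is zero or a monomial. So this pattern has a signed Drazin inverse, although the numerator above has terms of both signs.
\end{remark}

\section{Applications to Certain Graph Classes}

A pattern is \emph{combinatorially symmetric} if its arcs occur in opposite pairs. Loops are allowed, and opposite arcs may have different signs.

\begin{corollary}
If $P$ is combinatorially symmetric, then $\tau(P)=\rho(P)$. Hence Theorems~\ref{group} and~\ref{dual} decide in polynomial time whether $P$ has a signed Drazin inverse, and whether $P+\varepsilon P_0$ has a signed dual Drazin inverse.
\end{corollary}

\begin{proof}
A set of $\tau(P)$ nonzero entries in distinct rows and columns forms disjoint directed cycles and paths. A path with $k$ arcs has $k+1$ vertices. By symmetry, at least $k$ of these can be covered by disjoint $2$-cycles. So $\rho(P)\ge\tau(P)$.
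\end{proof}

\subsection{$D$-Linked Stars Digraphs}

Let $D$ be any loopless digraph on $q$ vertices, called centres. Join each centre to at least one pendant vertex by a pair of opposite arcs. Double star digraphs are the case in which $D$ is a $2$-cycle. The adjacency matrix has the form
\[
A=\begin{pmatrix}A_1&B\\B'&O\end{pmatrix},\qquad B=\operatorname{diag}(x_1^T,\dots,x_q^T),\qquad B'=\operatorname{diag}(y_1,\dots,y_q).
\]

\begin{corollary}
Such a pattern $P$ has a signed Drazin inverse exactly when, at each centre, the $2$-cycles to the pendant vertices all have the same sign. In that case $P+\varepsilon P_0$ has a signed dual Drazin inverse whenever the support of $P_0$ is a single arc of $P$.
\end{corollary}

\begin{proof}
The rows and columns of the centres form a minimum cover. The longest composite cycles pair each centre with one of its pendant vertices. So Lemma~\ref{cycles} gives necessity.

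Under the stated condition, the diagonal matrix $\Theta=BB'$ has entries of fixed nonzero sign. Then \eqref{formula} gives the following expression (compare \cite{MNS}):
\[
A^\#=\begin{pmatrix}O&\Theta^{-1}B\\B'\Theta^{-1}&-B'\Theta^{-1}A_1\Theta^{-1}B\end{pmatrix}.
\]
Up to sign, each nonzero entry is a product of factors $(x_i)_k/\Theta_{ii}$, $(y_i)_k/\Theta_{ii}$ and $(A_1)_{ij}$, each of fixed sign. As $D$ is loopless, at most one factor depends on a given arc weight. Its derivative with respect to that weight also has a fixed sign. Differentiating the equations that define $A^\#$ proves the second assertion.
\end{proof}

\subsection{Dutch Windmill Digraphs}

The digraph $D^m_{2n}$ consists of $m$ cycles of length $2n$, called blades, that share one vertex $o$. Every edge is replaced by two opposite arcs.

\begin{corollary}
Let $m,n\ge2$. No sign pattern with digraph $D^m_{2n}$ has a signed Drazin inverse. Hence none is the standard part of a dual pattern with a signed dual Drazin inverse.
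\end{corollary}

\begin{proof}
Let $E$ be the colour class containing $o$. Its rows and columns form a minimum cover. Suppose that conditions (i) and (ii) of Theorem~\ref{group} hold.

Let $S$ be the other colour class with one neighbour of $o$ removed from each blade but one. Delete the entries of $M$ that involve removed vertices, except the diagonal ones, and delete the diagonal entries indexed by $S$. On this subpattern the block $X[S,E]$ equals $A[E,S]^{-1}$. So $A[E,S]$ is SNS. By (ii), an entry of its inverse cannot have opposite signs for two choices of $S$.

Write the first blade as $o=v_0,v_1,\dots,v_{2n-1}$. For $0\le k<n$, let $\beta_k$ and $\gamma_k$ be the weights of the arcs from $v_{2k}$ to $v_{2k+1}$ and to $v_{2k-1}$, with indices modulo $2n$. Choose $S$ with nothing removed from this blade. Sign-nonsingularity then gives
\[
\theta:=(-1)^n\,\frac{\gamma_0\cdots\gamma_{n-1}}{\beta_0\cdots\beta_{n-1}}<0 .
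\]

Now choose $S$ with nothing removed from the second blade. Let $u$ be a neighbour of $o$ in that blade, and set the weight from $o$ to its other neighbour there to zero. Solve $A[E,S]x=e_{v_2}$. If $v_{2n-1}$ is removed from the first blade, then
\[
a_{ou}x_u=-\frac{\beta_0}{\gamma_1}.
\]
If $v_1$ is removed instead, then
\[
a_{ou}x_u=-(-1)^n\,\frac{\gamma_0\gamma_2\cdots\gamma_{n-1}}{\beta_1\cdots\beta_{n-1}} .
\]
The quotient of the second value by the first is $\theta<0$. So $X(u,v_2)$ is ambiguous, contrary to (ii).
\end{proof}

\end{document}
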